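# A short convergence proof for the memory gradient method with Goldstein line search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shi and Shen proved that the gradients generated by their multi-step memory gradient method with Goldstein line search tend to zero, provided that the objective function is continuously differentiable and bounded below and its gradient is uniformly continuous on an open convex set containing the initial level set. We give a short, self-contained proof under the same assumptions. It rests on one algebraic inequality for the search directions, which replaces the usual angle condition and makes a preliminary bound on the gradients unnecessary. If the gradient is Lipschitz continuous on that set, we also show that the gradient norms are square summable. If the function is twice continuously differentiable and uniformly convex, we show that the iterates converge R-linearly.

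*Keywords:* Unconstrained optimization; Memory gradient method; Goldstein line search; Global convergence

## 1. Introduction

Consider the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$

where $f$ is continuously differentiable with gradient $g$. A line search method for (1) computes

$$x_{k+1}=x_k+\alpha_kd_k,\quad k=0,1,2,\ldots, \tag{2}$$

from a descent direction $d_k$ and a step size $\alpha_k>0$. We write $f_k=f(x_k)$ and $g_k=g(x_k)$, use the Euclidean norm, and call

$$q_k=\frac{-g_k^Td_k}{\|d_k\|} \tag{3}$$

the *slope* of the $k$th step.

The classical convergence theory [1–3] has two parts. The line search forces $q_k\to0$, and an angle condition $q_k\ge c\|g_k\|$ with $c>0$ turns this into $g_k\to0$. Later treatments of the Goldstein rule include the short proof of Christianson [4] for de-linked conditions, and the analysis of Neumaier and Kimiaei [5] for an improved rule under an angle condition.

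Memory gradient methods, which go back to Miele and Cantrell [6] and Cragg and Levy [7], build $d_k$ from earlier iterations without storing matrices. Narushima and Yabe [8] analyzed such a method with the Wolfe rule. Lapucci et al. [9] safeguard a momentum direction so that an angle condition holds.

The method of Shi and Shen [10] combines the last $m$ gradients, and its defining formula gives no uniform angle bound. Their main theorem [10, Theorem 4.1] states that $g_k\to0$ nevertheless, for $f$ bounded below with a uniformly continuous gradient on a convex neighborhood of the level set. Their proof, the only one we know, consists of two arguments by contradiction. The first bounds the gradients by analyzing the line search along a subsequence of record gradient norms. The second repeats the analysis along another subsequence to obtain the limit. Can this double analysis be avoided?

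In this paper, we show that it can. For each $k$ there is an index $j\le k$ such that

$$(1-\rho)^2\|g_k\|^2\le q_jq_k,$$

where $\rho\in(0,1)$ is a parameter of the method. This inequality takes three lines to prove and involves neither the line search nor any assumption on the variation of $g$. It makes $g_k\to0$ an immediate consequence of $q_k\to0$. Thus the line search is analyzed once, exactly as for steepest descent, with no boundedness lemma and no subsequences.

The argument for $q_k\to0$ is classical (see [1,2] and [3, Section 14.2]), and we include it in full. The two direction bounds in Lemma 2.1 are due to Shi and Shen and are reproved here. The idea of looking at an index of largest gradient norm also appears in [10, Lemmas 3.2 and 4.1]. Our contribution is the product inequality above and the shorter proof that it permits.

Section 2 states the algorithm and proves the inequality, and Section 3 proves the main theorem. Sections 4 and 5, which the main theorem does not need, sharpen the results of [10] for Lipschitz gradients and for uniformly convex functions.

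## 2. The algorithm

We first recall the step size rule and the method of [10], with a shifted index on the weights.

**Goldstein line search.** Given $0<\mu_1<\mu_2<1$, choose $\alpha_k>0$ with

$$\mu_2\alpha_kg_k^Td_k\le f(x_k+\alpha_kd_k)-f_k\le\mu_1\alpha_kg_k^Td_k. \tag{4}$$

**Algorithm A.**

*Step 0.* Choose $\rho\in(0,1)$, $0<\mu_1<\mu_2<1$, an integer $m\ge2$ and $x_0\in\mathbb R^n$. Put $k:=0$.

*Step 1.* Stop if $g_k=0$.

*Step 2.* If $k<m$, put $d_k=-g_k$. Otherwise put

$$d_k=-\sum_{i=0}^{m-1}b_{k,i}\,g_{k-i},\qquad b_{k,0}=1-\sum_{i=1}^{m-1}|b_{k,i}|,$$

where

$$b_{k,i}=\pm\frac{\rho}{m-1}\cdot\frac{\|g_k\|^2}{\|g_k\|^2+|g_k^Tg_{k-i}|},\quad 1\le i\le m-1.$$

The sign is plus if $g_k^Tg_{k-i}\ge0$ and minus otherwise.

*Step 3.* Choose $\alpha_k$ by (4), compute $x_{k+1}$ by (2), put $k:=k+1$ and return to Step 1.

**Remark.** If $m=2$, $k\ge2$ and $g_k^Tg_{k-1}=0$, then $d_k=-(1-\rho)g_k-\rho g_{k-1}$. This direction is almost orthogonal to $g_k$ when $\|g_k\|/\|g_{k-1}\|$ is small. Hence Step 2 alone does not yield an angle condition.

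The following two lemmas hold at every iteration with $g_k\ne0$.

**Lemma 2.1.** *The directions satisfy*

$$-g_k^Td_k\ge(1-\rho)\|g_k\|^2,\qquad \|d_k\|\le\max\{\|g_j\|: j\ge0,\ k-m<j\le k\}. \tag{5}$$

**Proof.** The case $k<m$ is clear. For $k\ge m$, the bounds $|b_{k,i}|\le\rho/(m-1)$ for $i\ge1$ give $b_{k,0}\ge1-\rho>0$. The first inequality follows because $b_{k,i}\,g_k^Tg_{k-i}\ge0$ for $i\ge1$. The second follows from the triangle inequality and $\sum_{i=0}^{m-1}|b_{k,i}|=1$. □

In particular, $d_k\neq0$ and $q_k>0$.

**Lemma 2.2.** *For each $k$ there is an index $j\le k$ such that*

$$(1-\rho)^2\|g_k\|^2\le q_jq_k. \tag{6}$$

**Proof.** Let $g_j$ have the largest norm among $g_0,\ldots,g_k$. By (5), both $\|d_j\|$ and $\|d_k\|$ are at most $\|g_j\|$, so

$$q_j\ge(1-\rho)\|g_j\|,\qquad q_k\ge(1-\rho)\frac{\|g_k\|^2}{\|g_j\|}.$$

Multiplying these inequalities gives (6). □

We use the assumptions of [10].

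**(H1)** $f$ is continuously differentiable and bounded below on $\mathbb R^n$.

**(H2)** $g$ is uniformly continuous on an open convex set $B$ containing $\Omega=\{x:f(x)\le f(x_0)\}$.

**(H2′)** $g$ is Lipschitz continuous, with constant $L>0$, on an open convex set $B$ containing $\Omega$.

Under (H1), Step 3 can always be carried out. Indeed, the ratio $(f(x_k+\alpha d_k)-f_k)/(\alpha g_k^Td_k)$ is continuous in $\alpha>0$, tends to $1$ as $\alpha\to0$, and has upper limit at most $0$ as $\alpha\to\infty$. It therefore takes a value in $[\mu_1,\mu_2]$.

## 3. Global convergence

The following is Theorem 4.1 of [10]. Since (H2′) implies (H2), it also contains Theorem 3.2 of that paper.

**Theorem 3.1.** *Under (H1) and (H2), every infinite sequence generated by Algorithm A satisfies*

$$\lim_{k\to\infty}\|g_k\|=0.$$

**Proof.** With $t_k=\|x_{k+1}-x_k\|>0$, condition (4) reads

$$\mu_1q_kt_k\le f_k-f_{k+1}\le\mu_2q_kt_k. \tag{7}$$

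Hence $\{f_k\}$ decreases, and each segment $[x_k,x_{k+1}]$ lies in the convex set $B$. By the mean value theorem, there is a point $z_k$ on this segment with

$$(g(z_k)-g_k)^T(x_{k+1}-x_k)=f_{k+1}-f_k+q_kt_k\ge(1-\mu_2)q_kt_k.$$

The Cauchy–Schwarz inequality gives

$$\|g(z_k)-g_k\|\ge(1-\mu_2)q_k. \tag{8}$$

Given $\varepsilon>0$, use (H2) to choose $\delta>0$ such that $\|g(x)-g(y)\|<(1-\mu_2)\varepsilon$ for all $x,y\in B$ with $\|x-y\|<\delta$. If $q_k\ge\varepsilon$, then (8) forces $t_k\ge\|z_k-x_k\|\ge\delta$, and (7) gives $f_k-f_{k+1}\ge\mu_1\varepsilon\delta$. By (H1), this happens only finitely often. Thus $q_k\to0$, and Lemma 2.2 yields

$$(1-\rho)^2\|g_k\|^2\le\Big(\sup_{j\ge0}q_j\Big)\,q_k\longrightarrow0.\qquad\square$$

**Remark.** The memory length plays no role in this proof. It applies to any directions satisfying $-g_k^Td_k\ge c\|g_k\|^2$ and $\|d_k\|\le C\max_{j\le k}\|g_j\|$ with constants $c,C>0$. One only replaces $1-\rho$ by $c/C$ in (6).

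## 4. Further convergence properties

Under (H2′), inequality (8) gives $Lt_k\ge(1-\mu_2)q_k$. Inserting this in (7), we obtain the standard estimate

$$f_k-f_{k+1}\ge\kappa q_k^2,\qquad \kappa=\frac{\mu_1(1-\mu_2)}{L}. \tag{9}$$

**Theorem 4.1.** *Under (H1) and (H2′), every infinite sequence generated by Algorithm A satisfies*

$$\sum_{k=0}^\infty\|g_k\|^2\le\frac{(1+\rho)(f_0-\inf f)}{\kappa(1-\rho)^2}. \tag{10}$$

**Proof.** Fix $N$ and let $S=\sum_{k=0}^N\|g_k\|^2>0$. For $k\ge m$, convexity of the squared norm gives

$$\|d_k\|^2\le\sum_{i=0}^{m-1}|b_{k,i}|\,\|g_{k-i}\|^2\le\|g_k\|^2+\frac{\rho}{m-1}\sum_{i=1}^{m-1}\|g_{k-i}\|^2,$$

while $\|d_k\|=\|g_k\|$ for $k<m$. Hence $\sum_{k=0}^N\|d_k\|^2\le(1+\rho)S$. By (5), the Cauchy–Schwarz inequality and (9),

$$(1-\rho)^2S^2\le\Big(\sum_{k=0}^Nq_k\|d_k\|\Big)^2\le\frac{f_0-\inf f}{\kappa}\,(1+\rho)S.$$

Divide by $(1-\rho)^2S$ and let $N\to\infty$. □

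Theorem 3.1 of [10] asserts the summability of $\|g_k\|^4/\gamma_k$, where $\gamma_k$ is the largest of the last $m$ squared gradient norms. This follows from (10), since $\gamma_k\ge\|g_k\|^2$. The bound (10) also shows that $\|g_k\|\le\varepsilon$ is reached within $O(\varepsilon^{-2})$ iterations, with a constant independent of $m$.

## 5. Linear convergence rate

**(H3)** $f$ is twice continuously differentiable and uniformly convex, that is, $\nabla^2f(x)\succeq\sigma I$ on $\mathbb R^n$ for some $\sigma>0$.

Under (H3), $f$ has a unique minimizer $x^*$ and $\Omega$ is bounded. Thus (H1) holds, and (H2′) holds with $B$ an open ball containing $\Omega$. Theorem 5.1 of [10] gives linear convergence unless $\|g_k\|/\|g_{k-i}\|$ tends to zero along a subsequence for some $1\le i<m$. This exception can be removed.

**Theorem 5.1.** *Under (H3), there is $\theta\in(0,1)$ such that every infinite sequence generated by Algorithm A from $x_0$ satisfies*

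$$f_{k+m}-f(x^*)\le\theta\,(f_k-f(x^*)),\quad k\ge0.$$

*Consequently, $x_k\to x^*$ and $\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\theta^{1/(2m)}<1$.*

**Proof.** The numbers $e_k=f_k-f(x^*)$ are positive and decreasing. Taylor's formula gives

$$f(y)\ge f(x)+g(x)^T(y-x)+\frac\sigma2\|y-x\|^2.$$

Taking $(x,y)=(x^*,x_k)$ shows that $e_k\ge\frac\sigma2\|x_k-x^*\|^2$. Taking $x=x_k$ and minimizing both sides over $y$ shows that $\|g_k\|^2\ge2\sigma e_k$. Since $\|g_k\|\le L\|x_k-x^*\|$, we have

$$2\sigma e_k\le\|g_k\|^2\le\frac{2L^2}{\sigma}e_k. \tag{11}$$

Fix $k$ and put $l=k+m-1$. By (5) and (11), $\|d_l\|^2\le(2L^2/\sigma)e_k$ and $\|g_l\|^2\ge2\sigma e_{k+m}$. Hence (9) and (5) give

$$e_k-e_{k+m}\ge f_l-f_{l+1}\ge\kappa(1-\rho)^2\frac{\|g_l\|^4}{\|d_l\|^2}\ge a\,\frac{e_{k+m}^2}{e_k},\qquad a=\frac{2\kappa(1-\rho)^2\sigma^3}{L^2}.$$

The ratio $r=e_{k+m}/e_k$ therefore satisfies $r+ar^2\le1$, so

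$$r\le\theta:=\frac{2}{1+\sqrt{1+4a}}<1.$$

It follows that $\frac\sigma2\|x_k-x^*\|^2\le e_k\le\theta^{\lfloor k/m\rfloor}e_0$, which proves the remaining claims. □

## 6. Conclusions

The directions of Algorithm A satisfy the product inequality (6), which serves the same purpose as an angle condition. With it, the convergence theorem of Shi and Shen follows under (H1) and (H2) from a single use of the classical Goldstein argument. The same line search estimates give square summable gradient norms under (H1) and (H2′), and R-linear convergence under (H3).
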